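# Estimation with Few Landmarks in Robot Visual Navigation: Feature Budgets Set by Redundancy and Scene Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of at most $q$ out of $N$ visual features, each of which adds a positive semidefinite term to an $n\times n$ information matrix. Mousavi and Motee showed that $O(n\log n/\epsilon^2)$ random samples retain an implicitly defined fraction of the information with probability at least $1/4$. We give a deterministic algorithm that retains a fraction $1-\epsilon$ of the information of any given fractional selection, and hence a fraction $(1-\epsilon)q/N$ of all the information, whenever $q\ge Ck\log(6n/k)/\epsilon^2$. Here $C$ is a large absolute constant, and $k<2n$ is the largest size of a set of features in which no member is dominated by the others. The algorithm uses $O(Nn^3\log N)$ operations. For general matrices, this budget is optimal up to a constant when $(k/n)^{1/8}\le\epsilon\le1/16$. For a bearing camera with known orientations, we bound $k$ in terms of the scene geometry. In particular, $O(\epsilon^{-2}\log^2(T/\epsilon))$ features suffice over $T$ frames if the tracks last a fixed fraction of the horizon, the path length is a bounded multiple of the distance to the landmarks, and the ratio of prior variance to measurement variance is polynomial in $T$.

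## I. Introduction

A robot that navigates by camera sees many more landmarks than it can afford to track. It must therefore choose a subset that carries a fair share of the information about its future positions. We ask how large this subset has to be.

Carlone and Karaman [2] formulated the problem over a horizon of $T$ steps, for which the state has dimension $n=\Theta(T)$. Mousavi and Motee [1] proposed sampling the features by their leverage scores. Their main theorem states that $q=O(n\log n/\epsilon^2)$ samples give a set $\Phi$ with

$$\mathbf H(\Phi)\succeq\frac{1-\epsilon}{4\bar\chi}\,\mathbf H(\Theta)\tag{1}$$

with probability at least $1/4$. Here $\mathbf H(\Theta)$ is the information matrix of all features, and $\bar\chi$ is an expectation for which no bound is given. In [3], the probability is raised to nearly $3/4$, with the same factor and the same order of budget. Greedy methods with guarantees for scalar objectives are studied in [4], [5]. The authors of [4] also point out that a budget of order $T\log T$ can exhaust the available features.

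Spectral sparsification provides the strongest related results. If the terms may be reweighted, $O(n/\epsilon^2)$ of them approximate any positive semidefinite sum [6], [7]. For rank-one terms, the authors of [8] round any fractional selection to an unweighted one, with loss $1-\epsilon$, once $q\ge Cn/\epsilon^2$. This is extended to linear costs in [9]. These budgets all grow linearly with the dimension. Basu, Kothari, Liu and Meka [10] introduced the redundancy parameter $k$ that we use, and obtained two-sided approximations with $O(k\log n\log N/\epsilon^2)$ terms. Their terms carry weights, which a robot cannot assign to the information in a measurement. Kathuria [11] splits a decomposition of the identity into two parts with discrepancy $O(\sqrt{\eta\log 2r})$, provided that all terms have norm at most $\eta$ and rank at most $r$.

In this paper, we improve (1) in three steps.

1. For arbitrary positive semidefinite terms, we reduce the budget to $O(k\log(6n/k)/\epsilon^2)$, which is never more than $O(n/\epsilon^2)$. The selection is deterministic and unweighted, and its running time is nearly linear in $N$. The factor in (1) becomes $(1-\epsilon)q/N$. If a semidefinite program is solved first, it becomes $1-\epsilon$ times the best factor of any $q$ features (Theorem 1).
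2. For the camera model of [1], with arbitrary visibility patterns, we bound $k$ by a geometric quantity times a logarithm (Theorem 3). Under the conditions listed in the abstract, the budget is polylogarithmic in $T$.
3. We prove a matching lower bound for general matrices in a range of $\epsilon$, and show that each parameter of the geometric bound is needed (Theorems 4 and 5).

These results concern orders of growth, and we have not optimized the constants.

Sections II and III describe the problem and the models. Section IV presents the algorithm and its guarantees. Section V gives the hard instances, and Section VI discusses what remains open. The appendix contains the proofs.

*Notations and Preliminaries:* The semidefinite order is written $\preceq$, and $\|\cdot\|$ is the Euclidean or operator norm. For a nonnegative vector $w$, we write $|w|=\sum_f w_f$, and $w_S$ is its restriction to a set $S$. The coordinate vectors are $e_1,e_2,\dots$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants. We use the Lieb–Thirring inequality [19]: for $X,Y\succeq0$ and every integer $j\ge1$,

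$$\operatorname{Tr}\big((X^{1/2}YX^{1/2})^j\big)\le\operatorname{Tr}(X^jY^j).\tag{2}$$

## II. Problem Statement

We fix one horizon and omit its time index. Let $\bar{\mathbf H}\succ0$ be the $n\times n$ prior information matrix, and let $\Theta$ be a set of $N$ features. Feature $f$ contributes a matrix $\mathbf H^f\succeq0$ of any rank, so tracking a set $\Phi$ gives

$$\mathbf H(\Phi)=\bar{\mathbf H}+\sum_{f\in\Phi}\mathbf H^f .$$

Given an integer budget $1\le q<N$ and a monotone decreasing measure $\rho$, the selection problem is

$$\underset{\Phi\subset\Theta,\ |\Phi|\le q}{\text{minimize}}\quad\rho(\mathbf H(\Phi)).\tag{3}$$

**Definition 1.** A *design* is a vector $w\in[0,1]^\Theta$ with $|w|=q$. Its information matrix is $\mathbf H(w)=\bar{\mathbf H}+\sum_f w_f\mathbf H^f$.

Every feasible set lies in a set of exactly $q$ features, whose indicator is a design. The *research problem* is to convert a design into a feasible set with nearly as much information in every direction, under as weak a condition on $q$ as possible.

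## III. Models for Robot Motion and Vision System

We use the models of [1], [2]. Only Theorems 3 and 5 depend on the motion and camera models.

### A. Statistics of Robot Motion

The state $\mathbf x=(x_0,\dots,x_T)$ stacks positions in $\mathbb R^3$, so $n=3(T+1)$. The motion model supplies a covariance $\bar{\mathbf\Sigma}=\bar{\mathbf H}^{-1}$, which may be any positive definite matrix. For a random walk with fixed initial and step covariances, as in the test case of [1], we have $\|\bar{\mathbf\Sigma}\|\le\operatorname{Tr}\bar{\mathbf\Sigma}=O(T^2)$.

### B. Camera Model for Feature Tracking

Let $c_\tau$ be the planned camera center in frame $\tau$. Feature $f$ has nominal position $y_f$ and is visible in a set of frames $V^f$ from which it can be triangulated. Its predicted bearing in world coordinates is $u_\tau^f=(y_f-c_\tau)/\|y_f-c_\tau\|$.

The orientations are known, and each collinearity constraint is observed with noise $\mathcal N(0,\sigma^2I_3)$. The matrix $\mathbf H^f$ is the Schur complement that eliminates the landmark position. Rotations preserve norms, so

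$$\mathbf x^\top\mathbf H^f\mathbf x=\sigma^{-2}\min_{y\in\mathbb R^3}\sum_{\tau\in V^f}\big\|u_\tau^f\times(x_\tau-y)\big\|^2 .\tag{4}$$

A *run* of $f$ is a maximal interval of consecutive frames in $V^f$. We describe the scene by three numbers:

- $\nu$ is the largest number of pairwise disjoint runs, taken among the runs of all features;
- $\ell=\sum_\tau\|c_{\tau+1}-c_\tau\|$ is the length of the path;
- $d=\min_f\min_{\tau\in V^f}\|y_f-c_\tau\|>0$ is the clearance.

We then set

$$L=\nu+\ell/d,\qquad \omega=\|\bar{\mathbf\Sigma}\|/\sigma^2 .\tag{5}$$

If every run has at least $s$ frames, then $\nu\le(T+1)/s$.

### C. Estimation Measures

As in [1], we consider the variance, the entropy and the spectral variance:

$$\rho_v(\mathbf H)=\operatorname{Tr}\mathbf H^{-1},\qquad\rho_e(\mathbf H)=-\log\det\mathbf H,\qquad\rho_\lambda(\mathbf H)=\|\mathbf H^{-1}\|.$$

Each is convex and monotone decreasing.

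## IV. Feature Selection via Deterministic Rounding

### A. Irredundant Sets of Features

We give each feature a share of the prior and write

$$A_f=\mathbf H^f+\frac1q\bar{\mathbf H},\qquad A(w)=\sum_f w_fA_f,\qquad A(S)=\sum_{f\in S}A_f .$$

Thus $A(w)=\mathbf H(w)$ for a design, and $A(\Phi)\preceq\mathbf H(\Phi)$ when $|\Phi|\le q$.

**Definition 2.** A set $S\subseteq\Theta$ is *irredundant* if $A_f\not\preceq A(S\setminus\{f\})$ for every $f\in S$. The largest size of an irredundant set is denoted by $k$.

In the terminology of [10], $k+1$ is the connectivity parameter of the family $\{A_f\}$ at strength one. For each member $f$ of an irredundant set $S$, some vector $z$ satisfies

$$z^\top A_fz>\tfrac12\,z^\top A(S)z .\tag{6}$$

The numbers $\operatorname{Tr}(A(S)^{-1}A_f)$ therefore exceed $1/2$. They sum to $n$, so $1\le k<2n$. The function

$$\kappa(j)=j\log(6n/j)$$

is increasing on $(0,2n]$ and is less than $3n$ there.

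### B. Selection Algorithm

Set $C_0=2^{19}$. Let $K$ be the largest integer in $[1,2n]$ with $C_0\kappa(K)\le\epsilon^2q$, and let $r=\lceil\log(6n/K)\rceil\ge2$.

The first routine rounds features that are small relative to a reference matrix $M$. It keeps a reserve $B$ of information and accepts the features that are large in directions where the reserve is low. Its analysis uses the barrier of [6] with a higher power, as in [12], [13].

> **Algorithm 1: $\mathrm{Pass}(S,w,M,\delta,m)$**
>
> Set $B=\delta M$ and $\mu=n/(m\delta^r)$. For each $f\in S$, in any order:
>
> - if $\operatorname{Tr}\big((B^{-1}M)^{r-1}B^{-1}A_f\big)\ge\mu$, accept $f$ and set $B\leftarrow B+(1-w_f)A_f$;
> - otherwise, set $B\leftarrow B-w_fA_f$.
>
> Return the accepted features.

The second routine finds weights of small total mass, relative to which every feature not of full weight is small. It combines reweighting in the style of [14] with averaging of the iterates, as in [15].

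> **Algorithm 2: $\mathrm{Core}(U,\eta)$**
>
> Set $h=\lceil\log_2N\rceil$ and $v^1_f=2^{-h}$ for $f\in U$. For $j=1,\dots,4h$ and all $f\in U$:
>
> - if $A_f\preceq(\eta/4)A(v^j)$, set $v_f^{j+1}=v_f^j/2$;
> - otherwise, set $v_f^{j+1}=\min\{1,2v_f^j\}$.
>
> Return $v_f=\min\{1,\ h^{-1}\sum_{j=1}^{4h}v_f^j\}$ for $f\in U$.

The main routine scales the weights up and caps them, as in [9], and then rounds the small features. Below, $U$ always denotes the current support of $w$. The routine returns $\Phi$ as soon as $U$ is empty.

> **Algorithm 3: Deterministic Feature Selection**
>
> **Input:** the matrices $A_f$, a design $w$, and $\epsilon$.
>
> **Initialize:** $\Phi=\varnothing$, $m=q$, and $w\leftarrow(1-\epsilon)w$.
>
> While $m\ge256Kr$:
>
> 1. Set $\delta=16\sqrt{Kr/m}$ and $\eta=16K/m$.
> 2. Add to $\Phi$ every $f$ with $(1+\delta)w_f\ge1$, and set its weight to zero.
> 3. Set $M=A(w)$ and $S=\{f\in U:A_f\preceq\eta M\}$. Then set $w\leftarrow(1+\delta)w$.
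> 4. Add $\mathrm{Pass}(S,w_S,M,\delta,2m)$ to $\Phi$. Set $w_S\leftarrow0$ and $m\leftarrow m/2$.
>
> After the loop:
>
> 5. Add to $\Phi$ every $f$ with $w_f\ge1/2$, and set its weight to zero.
> 6. Set $v=\mathrm{Core}(U,1/(64r))$, $u_f=\max\{2w_f,v_f\}$ for $f\in U$, and $S=\{f\in U:u_f<1\}$.
> 7. Add $U\setminus S$ and $\mathrm{Pass}(S,u_S,A(u),1/2,2^{15}Kr)$ to $\Phi$, and return $\Phi$.

### C. Performance Guarantee

Let $\gamma^\star$ be the largest $\gamma$ such that $\mathbf H(\Phi)\succeq\gamma\mathbf H(\Theta)$ for some set $\Phi$ of at most $q$ features. No valid guarantee of the form (1) can have a factor above $\gamma^\star$.

**Theorem 1.** *Let $\bar{\mathbf H}\succ0$ and $\mathbf H^f\succeq0$ be arbitrary, let $\epsilon\in(0,1)$, and suppose that*

$$C_0\,\frac{k\log(6n/k)}{\epsilon^2}\le q<N .\tag{7}$$

*For every design $w$, Algorithm 3 returns a set $\Phi$ with $|\Phi|\le q$ and*

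$$\mathbf H(\Phi)\succeq(1-\epsilon)\,\mathbf H(w).\tag{8}$$

*In particular, the uniform design $w_f=q/N$ gives*

$$\mathbf H(\Phi)\succeq(1-\epsilon)\,\frac qN\,\mathbf H(\Theta).\tag{9}$$

*A design that maximizes $\gamma$ subject to $\mathbf H(w)\succeq\gamma\mathbf H(\Theta)$ gives $\mathbf H(\Phi)\succeq(1-\epsilon)\gamma^\star\mathbf H(\Theta)$.*

**Remark 1.** The factor $q/N$ cannot be increased in general, as identical features with a vanishing prior show. For general matrices, the sampler of [1] can miss it by a factor of order $n$. Take one feature $e_ie_i^\top$ for each $i<n$, take $N-n+1$ copies of $e_ne_n^\top$ with $N\ge2n$, and let the prior vanish. A sample is one of the copies with probability $1/n$. The expected fraction of information retained along $e_n$ is then at most $2q/(nN)$.

The spectral bound carries over to the estimation measures.

**Theorem 2.** *Under the assumptions of Theorem 1,*

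$$\rho(\mathbf H(\Phi))\le\frac{\rho(\mathbf H(w))}{1-\epsilon}\quad\text{for }\rho\in\{\rho_v,\rho_\lambda\},\qquad\rho_e(\mathbf H(\Phi))\le\rho_e(\mathbf H(w))+n\log\frac1{1-\epsilon}.$$

*If $w$ minimizes the chosen measure over all designs, its value on the right may be replaced by the optimal value of (3).*

A single camera feature can have rank proportional to $T$. The next theorem shows that camera features are nevertheless highly redundant when $L$ is small.

**Theorem 3.** *In the camera model (4), for every path, every set of landmarks and every visibility pattern,*

$$k\le CL\log(2+q\omega).\tag{10}$$

*Consequently, for a suitable absolute constant $C_1$, the conclusions of Theorems 1 and 2 hold whenever*

$$C_1\,\frac{L}{\epsilon^2}\,\log n\,\log\frac{n(1+\omega)}{\epsilon}\le q<N .\tag{11}$$

If $L=O(1)$ and $\omega$ is polynomial in $T$, the left side of (11) is $O(\epsilon^{-2}\log^2(T/\epsilon))$. The budget of [1], [3] is of order $\epsilon^{-2}T\log T$, and the budgets of [6]–[9] are of order $\epsilon^{-2}T$.

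### D. Implementation of Algorithm

The algorithm needs neither $k$ nor the scene parameters. It computes $K$ from $n$, $q$ and $\epsilon$, and (7) ensures that $K\ge k$. The uniform design needs no optimization. The optimal designs in Theorems 1 and 2 come from convex programs, whose cost is not included below.

### E. Time-Complexity Analysis

We count operations on real numbers. A semidefinite comparison costs $O(n^3)$ by symmetric elimination. Algorithms 2 and 3 each have $O(\log N)$ rounds, with at most $N$ comparisons per round. Each feature enters at most one call of Algorithm 1, where its score costs $O(n^3\log r)$ by repeated squaring. Since $r\le q<N$, the total is $O(Nn^3\log N)$.

For comparison, the leverage scores in [1] cost $O(Nn^3)$, and the plain greedy method costs $O(qNn^3)$.

## V. Test Cases

We test the guarantees against explicit hard instances.

### A. General Information Matrices

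The first family shows that the factors $k$, $\log(6n/k)$ and $\epsilon^{-2}$ in (7) are needed together. It adapts the random-matrix lower bound of discrepancy theory [18].

**Theorem 4.** *Let $k_0\ge2$ and $n$ be integers, and let $(k_0/n)^{1/8}\le\epsilon\le1/16$. There is an instance with diagonal $n\times n$ matrices, $N=2q$, $k\le k_0$ and*

$$q\ge c\,\frac{k_0\log(6n/k_0)}{\epsilon^2},$$

*in which no set of at most $q$ features satisfies (9).*

### B. Camera Scenes

Call a scene *incompressible* if no proper subset $\Phi$ of $\Theta$ satisfies $\mathbf H(\Phi)\succeq\gamma\mathbf H(\Theta)$ with $\gamma>1/3$. In such a scene, (9) fails for all $\epsilon<1/3$ and $N/2\le q<N$.

**Theorem 5.** *The camera model (4) contains incompressible scenes with the following parameters:*

*(i) $N=\nu h$, $\ell/d\le1$ and $\omega=8\cdot9^h$, for any positive integers $\nu$ and $h$;*

*(ii) $\nu=1$, $\ell/d=4N$ and $\omega=25$, for any positive integer $N$.*

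Part (i) shows that a budget of order $L\log\omega$ can be necessary. Part (ii) shows that the term $\ell/d$ cannot be dropped, even if every feature is visible in every frame.

## VI. Conclusion and Discussion

We have bounded the budget for nearly optimal selection by the redundancy of the features, and bounded this redundancy by the geometry of the scene. For given $L$ and $\omega$, the number of frames enters only through logarithms.

Several questions remain. Our constants are too large to give useful budgets for horizons as short as those simulated in [1], and we report no experiments. Theorem 4 does not establish the optimality of (7) for $\epsilon<(k/n)^{1/8}$. For the camera model with fixed $\epsilon<1/3$ and $\omega\ge n$, our upper and lower bounds differ by a factor of order $\log n$. Finally, Theorem 3 relies on known orientations, as does the model of [1].

## Appendix

### Appendix A: Proof of Theorem 1

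By (7) and the definitions of $K$ and $r$,

$$k\le K,\qquad n/K\le e^r,\qquad Kr\le2\kappa(K)\le2^{-18}\epsilon^2q .\tag{12}$$

We need three lemmas. The first is a weighted form of the subsampling argument in [10].

**Lemma 1.** *Let $w\in[0,1]^\Theta$ and $\eta\in(0,1]$. The features with $A_f\not\preceq\eta A(w)$ have total weight at most $4k/\eta$.*

*Proof.* For each such $f$, fix $z_f$ with $z_f^\top A_fz_f>\eta\,z_f^\top A(w)z_f$. Form a random set $R$ by including each such $f$ independently with probability $\eta w_f/2$. Then

$$\mathbb E\big[z_f^\top A(R\setminus\{f\})z_f\big]\le\tfrac\eta2\,z_f^\top A(w)z_f<\tfrac12\,z_f^\top A_fz_f .$$

By Markov's inequality, the event $z_f^\top A(R\setminus\{f\})z_f<z_f^\top A_fz_f$ has probability at least $1/2$. It is independent of whether $f\in R$. The members of $R$ for which it occurs form an irredundant set. The expected size of this set is at least $\eta/4$ times the total weight in question, and it is at most $k$. ∎

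**Lemma 2.** *For $\eta\in(0,1]$, the output of $\mathrm{Core}(U,\eta)$ satisfies $|v|\le256k/\eta$, and $A_f\preceq\eta A(v)$ for every $f\in U$ with $v_f<1$.*

*Proof.* Lemma 1 with parameter $\eta/4$ gives $|v^{j+1}|\le|v^j|/2+32k/\eta$. Since $|v^1|\le1$, every iterate has mass at most $64k/\eta$. Hence $|v|\le256k/\eta$.

Suppose that $v_f<1$. Then $v_f^j=1$ in fewer than $h$ rounds. The weights are powers of two, so the weight of $f$ is halved or exactly doubled in more than $3h$ rounds. It starts at $2^{-h}$ and never exceeds one, so doublings outnumber halvings by at most $h$. Thus there are at least $h$ halvings, and in each of these rounds $A(v^j)\succeq(4/\eta)A_f$. As $v$ is entrywise at least the average of the iterates,

$$A(v)\succeq\frac1{4h}\sum_{j=1}^{4h}A(v^j)\succeq\frac1\eta A_f .\qquad∎$$

**Lemma 3.** *Let $0<\delta\le1$, $\eta=\delta^2/(16r)$, $M\succ0$ and $w\in[0,1]^S$. Suppose that $A_f\preceq\eta M$ for all $f\in S$ and that $m\ge\max\{|w|,K/\eta\}$. Then $\Psi=\mathrm{Pass}(S,w,M,\delta,m)$ satisfies*

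$$A(\Psi)\succeq A(w)-\delta M,\qquad|\Psi|\le|w|+2\delta m .$$

*Proof.* Multiplying all matrices on both sides by $M^{-1/2}$ leaves the scores unchanged. We may therefore take $M=I$, so that the score of $f$ is $\operatorname{Tr}(B^{-r}A_f)$. Put

$$p=r-1,\qquad s=e\eta/\delta,\qquad\beta=rs=e\delta/16\le\delta/5,\qquad P(B)=\operatorname{Tr}B^{-p}.$$

Let $B\succ0$, and let $0\preceq E\preceq\eta I$ satisfy $\operatorname{Tr}(B^{-r}E)\le\mu$. Set $D=B^{-1/2}EB^{-1/2}$. By (2) and (12),

$$\|D\|^r\le\operatorname{Tr}(B^{-r}E^r)\le\eta^{r-1}\mu=\Big(\frac\eta\delta\Big)^r\frac n{\eta m}\le s^r .$$

In particular, $B-E\succ0$. A second use of (2) gives

$$P(B\pm E)\le\operatorname{Tr}\big(B^{-p}(I\pm D)^{-p}\big).$$

For $0\le t\le s$, the mean value theorem and Bernoulli's inequality give

$$(1+t)^{-p}\le1-p(1-\beta)t,\qquad(1-t)^{-p}\le1+\frac{pt}{1-\beta}.$$

Since $\operatorname{Tr}(B^{-p}D)=\operatorname{Tr}(B^{-r}E)$, we obtain

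$$P(B+E)\le P(B)-p(1-\beta)\operatorname{Tr}(B^{-r}E),\tag{13}$$

$$P(B-E)\le P(B)+\frac p{1-\beta}\operatorname{Tr}(B^{-r}E).\tag{14}$$

If $f$ is rejected, take $E=w_fA_f$. The reserve stays positive definite, and by (14) the potential $P$ rises by at most $p\mu w_f/(1-\beta)$.

If $f$ is accepted, choose $\theta\in(0,1]$ with $\theta\operatorname{Tr}(B^{-r}A_f)=\mu$, and take $E=(1-w_f)\theta A_f$. The new reserve dominates $B+E$, and $P$ is monotone decreasing. By (13), $P$ falls by at least $p\mu(1-\beta)(1-w_f)$.

The final reserve $\delta I+A(\Psi)-A(w)$ is therefore positive definite, which proves the first claim.

For the second claim, let $a=\sum_{f\in\Psi}(1-w_f)$ and $b=\sum_{f\in S\setminus\Psi}w_f\le m$. The potential starts at $n\delta^{-p}=\mu\delta m$ and stays positive, so

$$a\le\frac{\delta m}{p(1-\beta)}+\frac b{(1-\beta)^2}.$$

By convexity, $(1-\delta/5)^{-2}-1\le9\delta/16$ for $\delta\in[0,1]$. Hence

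$$|\Psi|-|w|=a-b\le\tfrac54\delta m+\tfrac9{16}\delta m\le2\delta m .\qquad∎$$

We now analyze Algorithm 3. A feature leaves $U$ when it enters $\Phi$, so no feature is selected twice.

*The loop.* We claim that each iteration preserves $|w|\le m$, does not decrease $A(\Phi)+A(w)$, and increases $|\Phi|+|w|$ by at most $5\delta m$.

The loop condition gives $\delta\le1$. Also, $\eta=\delta^2/(16r)\le1$ and $K/\eta=m/16$. After Step 3, all weights are below one and their sum is at most $2m$. Lemma 3 therefore applies in Step 4.

Before the scaling in Step 3, the features outside $S$ have weight at most $4k/\eta\le m/4$, by Lemma 1. After the scaling, they have weight at most $m/2$. This proves the first part of the claim.

Step 2 does not decrease $A(\Phi)+A(w)$. Step 3 adds $\delta M$ to it, and Step 4 subtracts at most $\delta M$. This proves the second part.

Steps 2 and 3 together increase $|\Phi|+|w|$ by at most $\delta m$, and Step 4 increases it by at most $4\delta m$. This proves the third part. Over the whole loop, the increase is at most

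$$80\sqrt{Krq}\,\sum_{i\ge0}2^{-i/2}\le274\sqrt{Krq}.$$

*The final steps.* After the loop, $|w|<256Kr$. By Lemma 2, the number of features added in Step 5, plus $|u|$, is at most

$$512Kr+2^{14}Kr\le2^{15}Kr .$$

Lemma 2 also gives $A_f\preceq A(u)/(64r)$ for $f\in S$. Thus Lemma 3 applies in Step 7 with $\delta=1/2$. The matrices $A_f$ added in that step sum to at least $A(u)/2\succeq A(w)$. Steps 5–7 add at most $2^{16}Kr$ features in total.

*Conclusion.* By (12),

$$|\Phi|\le(1-\epsilon)q+274\sqrt{Krq}+2^{16}Kr\le(1-\epsilon)q+\tfrac{274}{512}\epsilon q+\tfrac14\epsilon^2q\le q .$$

For the input design $w$, it follows that

$$\mathbf H(\Phi)\succeq A(\Phi)\succeq(1-\epsilon)A(w)=(1-\epsilon)\mathbf H(w).$$

The same bounds hold if the algorithm stops early with $U=\varnothing$. This proves (8).

The uniform design satisfies $\mathbf H(w)\succeq(q/N)\mathbf H(\Theta)$, which gives (9). The last assertion holds because the indicator of a best set of $q$ features is a design. ∎

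### Appendix B: Proof of Theorem 2

Inverting (8) gives $\mathbf H(\Phi)^{-1}\preceq(1-\epsilon)^{-1}\mathbf H(w)^{-1}$. Taking the trace, the norm and the log-determinant gives the three bounds. By monotonicity, (3) has an optimal set of exactly $q$ features. Its indicator is a design, so the minimum over designs is at most the optimal value of (3). ∎

### Appendix C: Proof of Theorem 3

We compare each feature with a quadratic form in a small number of common variables. Bounding sensitivities through a low-dimensional fit is an idea from the theory of coresets [16]. The grouping by determinant doubling in Step 4 is familiar from [17].

Fix a nonempty irredundant set $S$, and define

$$Q_f(\mathbf x)=\sigma^2\mathbf x^\top\mathbf H^f\mathbf x,\qquad Z(\mathbf x)=\sigma^2\mathbf x^\top A(S)\mathbf x,\qquad\lambda=\frac{|S|}{q\omega}.$$

We usually omit the argument $\mathbf x$. Since $\sigma^2\bar{\mathbf H}\succeq I/\omega$,

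$$Z\ge\sum_{f\in S}Q_f+\lambda\|\mathbf x\|^2 .\tag{15}$$

*Step 1: Cutting the horizon.* Among the runs that contain no marked frame, take one that ends first and mark its last frame. Repeat until every run contains a marked frame. The chosen runs are pairwise disjoint, so at most $\nu$ frames are marked.

Split the frames into consecutive *segments*. A new segment starts at frame $0$, at each marked frame, and whenever the camera is more than $d/2$ from its position at the start of the current segment. There are at most $1+\nu+2\ell/d\le2L$ segments.

A *piece* of $f\in S$ is a nonempty intersection of a run of $f$ with a segment. Pieces of different features are counted separately. We write $V_i$ for the frames of piece $i$, and $i\in f$ if the piece belongs to $f$.

Every run contains the first frame of some segment, so every piece is a prefix or a suffix of its segment. In each segment, the prefixes form one *chain* and the remaining pieces form another. There are at most $4L$ chains. Each is totally ordered by inclusion and has at most one piece of each feature.

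*Step 2: Freezing the depths.* Let piece $i$ of feature $f$ lie in a segment whose first camera center is $o$, and put $d_i=\|y_f-o\|$. For $\tau\in V_i$, we have $\|c_\tau-o\|\le d/2$ and $\|y_f-c_\tau\|\ge d$. Therefore

$$d_i\ge\frac d2,\qquad\frac23\le\frac{\|y_f-c_\tau\|}{d_i}\le2 .\tag{16}$$

For the frames of this segment and for $z\in\mathbb R^3$, define

$$b_\tau=\frac{2(c_\tau-o)}d,\qquad\xi_\tau(z)=(z,\ b_\tau\times z)\in\mathbb R^6 .$$

Define the $3\times6$ matrix $W_i$ by

$$W_i(z,z')=\frac{y_f-o}{d_i}\times z-\frac d{2d_i}\,z',$$

and put $G_i=W_i^\top W_i$. Then $\|\xi_\tau(z)\|^2\le2\|z\|^2$, $G_i\preceq2I_6$, and

$$W_i\,\xi_\tau(z)=\frac{(y_f-c_\tau)\times z}{d_i}.$$

Consider the form

$$\tilde Q_f=\min_y\sum_{i\in f}\sum_{\tau\in V_i}\big\|W_i\big(\xi_\tau(x_\tau)-\xi_\tau(y)\big)\big\|^2 .$$

By (4) and (16),

$$\tfrac49Q_f\le\tilde Q_f\le4Q_f .\tag{17}$$

*Step 3: Affine fits.* On $V_i$, fit each coordinate of $\xi_\tau(x_\tau)$ by an affine function of $b_\tau$, using least squares. Call the fitted values $\hat\xi^i_\tau$. The affine functions span a space of dimension at most four, so the linear map $\mathbf x\mapsto(\hat\xi^i_\tau)_{\tau\in V_i}$ has rank at most $24$. Put

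$$R_i=\sum_{\tau\in V_i}\big(\xi_\tau(x_\tau)-\hat\xi_\tau^i\big)\big(\xi_\tau(x_\tau)-\hat\xi_\tau^i\big)^\top .$$

For $z\in\mathbb R^6$, the number $z^\top R_iz$ is the least squared error of an affine fit to $z^\top\xi_\tau(x_\tau)$ on $V_i$. Hence $V_j\subseteq V_i$ implies $R_j\preceq R_i$. Moreover,

$$\operatorname{Tr}R_i\le2\sum_{\tau\in V_i}\|x_\tau\|^2,\qquad\sum_{i\in f}\operatorname{Tr}(G_iR_i)\le\tilde Q_f .\tag{18}$$

The first inequality follows by comparison with the zero fit. The second follows by taking for $z$ the rows of $W_i$, because $\xi_\tau(y)$ is affine in $b_\tau$ for every fixed $y$.

Number the pieces of a nonempty chain $\mathcal C$ so that $V_1\supseteq\dots\supseteq V_s$, where $s\le|S|$. Put $R_{s+1}=0$ and $\Gamma_i=\lambda I_6+G_1+\dots+G_i$. Summation by parts gives

$$E_{\mathcal C}:=\lambda\operatorname{Tr}R_1+\sum_{i=1}^s\operatorname{Tr}(G_iR_i)=\sum_{j=1}^s\operatorname{Tr}\big(\Gamma_j(R_j-R_{j+1})\big).\tag{19}$$

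The matrices $\Gamma_j$ increase, and the differences $R_j-R_{j+1}$ are positive semidefinite. Also, each frame occurs in at most two chains. With (15), (17) and (18), these facts give

$$\operatorname{Tr}(\Gamma_iR_i)\le E_{\mathcal C},\qquad\sum_{\mathcal C}E_{\mathcal C}\le4\lambda\|\mathbf x\|^2+4\sum_{f\in S}Q_f\le4Z .\tag{20}$$

*Step 4: Grouping the pieces.* Split each chain into consecutive groups, starting at index $1$. A group with first index $a$ continues as long as $\Gamma_i\preceq2\Gamma_a$. Write $a(i)$ for the first index in the group of $i$. The groups do not depend on $\mathbf x$.

From the start of one group to the start of the next, $\det\Gamma_i$ more than doubles. Since $\lambda I_6\preceq\Gamma_i\preceq(\lambda+2|S|)I_6$, the total number $J$ of groups in all chains satisfies

$$J\le4L\big(1+6\log_2(1+2q\omega)\big).\tag{21}$$

Define

$$\Delta_f=\sum_{i\in f}\operatorname{Tr}(G_iR_{a(i)}),\qquad\psi_f=\sum_{i\in f}\operatorname{Tr}(\Gamma_{a(i)}^{-1}G_i).$$

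We have $G_i\preceq\operatorname{Tr}(\Gamma_{a(i)}^{-1}G_i)\,\Gamma_{a(i)}$, and the matrices $G_i$ in a group with first index $a$ sum to at most $2\Gamma_a$. By (20),

$$\Delta_f\le4\psi_fZ,\qquad\sum_{f\in S}\psi_f\le12J .\tag{22}$$

We also need a bound on the sum of the $\Delta_f$. Within one chain, $\sum_{i:\,a(i)\le j}G_i\preceq2\Gamma_{a(j)}\preceq2\Gamma_j$. By (19),

$$\sum_i\operatorname{Tr}(G_iR_{a(i)})=\sum_j\operatorname{Tr}\Big(\Big(\sum_{i:\,a(i)\le j}G_i\Big)(R_j-R_{j+1})\Big)\le2E_{\mathcal C}.$$

Summing over the chains gives

$$\sum_{f\in S}\Delta_f\le8Z .\tag{23}$$

*Step 5: The low-rank forms.* Since $V_i\subseteq V_{a(i)}$, all pieces in a group can use the fit of its first piece. Define the positive semidefinite quadratic forms

$$F_f=\min_y\sum_{i\in f}\sum_{\tau\in V_i}\big\|W_i\big(\hat\xi_\tau^{a(i)}-\xi_\tau(y)\big)\big\|^2,\qquad F=\sum_{f\in S}F_f .$$

For each $y$, the stacked residual vectors in $F_f$ and $\tilde Q_f$ differ by a vector of squared norm at most $\Delta_f$. Thus

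$$\tilde Q_f\le2F_f+2\Delta_f,\qquad F_f\le2\tilde Q_f+2\Delta_f .\tag{24}$$

By (15), (17), (23) and (24), we have $F\le24Z$.

The form $F$ depends on $\mathbf x$ only through $J$ fits, so its rank is at most $24J$. Identify the forms with their matrices and put $\phi_f=\operatorname{Tr}(F^\dagger F_f)$, where $F^\dagger$ is the pseudoinverse. Since $F_f$ vanishes on the kernel of $F$,

$$F_f\le\phi_fF\le24\phi_fZ,\qquad\sum_{f\in S}\phi_f\le24J .\tag{25}$$

*Step 6: Counting.* The share of the prior in $\sigma^2\mathbf x^\top A_f\mathbf x$ is at most $Z/|S|$. Combining this with (17), (22), (24) and (25), we find for every $\mathbf x$ that

$$\sigma^2\mathbf x^\top A_f\mathbf x\le\Big(108\phi_f+18\psi_f+\frac1{|S|}\Big)Z(\mathbf x).$$

By (6), the coefficient on the right exceeds $1/2$ for each $f\in S$. Summing over $S$ gives $|S|/2<2808J+1$. Together with (21), this proves (10).

It remains to derive (7) from (11). If $q\ge3C_0n/\epsilon^2$, then (7) holds because $\kappa(k)<3n$. Otherwise, $\log(2+q\omega)=O(\log(n(1+\omega)/\epsilon))$. In that case, (10) and $\kappa(k)\le k\log(6n)$ give (7) when $C_1$ is large enough. ∎

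### Appendix D: Proof of Theorem 4

Set

$$j=\lfloor k_0/2\rfloor,\qquad s=\lfloor n/j\rfloor,\qquad a=\Big\lfloor\frac{\log s}5\Big\rfloor,\qquad b=2\Big\lfloor\frac1{256\epsilon^2}\Big\rfloor .$$

Then $s\ge n/k_0\ge\epsilon^{-8}\ge2^{32}$. Both $a$ and $b$ are positive and at most $s^{1/4}$.

A sum $X$ of $b$ independent uniform signs has $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P\big(X\le-\sqrt b/2\big)\ge3/32>e^{-5/2}.$$

Fix $z\in\{\pm1\}^{ab}$ and split its coordinates into $a$ sets of size $b$. A uniform $h\in\{\pm1\}^{ab}$ then satisfies $h^\top z\le-a\sqrt b/2$ with probability at least $e^{-5a/2}\ge s^{-1/2}$. Draw $s$ such vectors independently. Since $2^{ab}e^{-\sqrt s}<1$, a union bound yields sign vectors $h_1,\dots,h_s$ with

$$\min_ih_i^\top z\le-a\sqrt b/2\qquad\text{for all }z\in\{\pm1\}^{ab}.\tag{26}$$

Form a block of $ab$ features on $s$ coordinates, with matrices

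$$\mathbf H^f=\operatorname{diag}(3+h_{1f},\dots,3+h_{sf}).$$

Place $j$ such blocks on disjoint sets of coordinates, and let $\bar{\mathbf H}=\lambda I_n$. Set $q=N/2=jab/2$, which is at least $c\,k_0\log(6n/k_0)/\epsilon^2$.

The nonzero entries of each $\mathbf H^f$ are $2$ or $4$. Thus $A_f$ is dominated by the sum of any two other members of its block, and $k\le2j\le k_0$.

Let $|\Phi|\le q$. In some block, at most half of the features are selected. In that block, put $z_f=1$ for selected features and $z_f=-1$ for the others, and choose $i$ by (26). Then

$$\sum_{f\text{ selected}}(3+h_{if})-\frac12\sum_f(3+h_{if})=\frac12\sum_fz_f(3+h_{if})\le-\frac{a\sqrt b}4 .$$

The sum over the whole block is at most $4ab$. The selected fraction in coordinate $i$ is therefore at most

$$\frac12\Big(1-\frac1{8\sqrt b}\Big)\le\frac{1-\sqrt2\,\epsilon}2 .$$

This bound does not depend on $\Phi$. For small enough $\lambda>0$, every feasible set violates (9). ∎

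### Appendix E: Proof of Theorem 5

Take $\sigma=1$. It suffices to find, for each feature $f$, a nonzero vector $\mathbf x$ with

$$\mathbf x^\top\mathbf H^f\mathbf x\ge2\,\mathbf x^\top\mathbf H(\Theta\setminus\{f\})\,\mathbf x .\tag{27}$$

In both scenes, $\mathbf x$ equals $e_1$ in one frame and zero in all others. We bound the other features from above by taking $y=0$ in (4).

*(i)* Split the horizon into $\nu$ windows, each with frames numbered $0,\dots,h+1$. The camera is at $-e_1/(2\nu)$ in frame $0$ of each window and at the origin otherwise.

Each window has its own $h$ features. Feature $j$ lies at distance at least one from the origin, in direction $(\sqrt{1-9^{-j}},\,3^{-j},\,0)$. It is visible in frames $0,\dots,j+1$ of its window, and frames $0$ and $1$ triangulate it. Let $\bar{\mathbf H}=9^{-h}I/8$. Then $\ell\le1\le d$, and the other parameters are as stated.

For feature $j$, place $e_1$ in frame $j+1$ of its window. Frames $j$ and $j+1$ have the same bearing $u$, so this feature contributes at least

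$$\min_y\big(\|u\times y\|^2+\|u\times(e_1-y)\|^2\big)=\tfrac12\,9^{-j}.$$

The only other features visible in frame $j+1$ are those of the same window with index $i>j$. They contribute at most $\sum_{i>j}9^{-i}\le9^{-j}/8$. The prior contributes at most $9^{-j}/8$. This proves (27).

*(ii)* Let $c_\tau=(\tau,0,0)$ for $0\le\tau\le4N$, and let $y_j=(4j-2,1,0)$ for $1\le j\le N$. Every feature is visible in every frame, and $\bar{\mathbf H}=I/25$. Then $\nu=1$, $d=1$ and $\ell=4N$.

For feature $j$, place $e_1$ in frame $4j-2$. In (4), keep only that frame and its two neighbors, and only the third coordinate of each cross product. Writing $y=(\alpha,\beta,\zeta)$, we see that the feature contributes at least

$$\min_{\alpha,\beta}\big((1-\alpha)^2+\alpha^2+\beta^2\big)=\tfrac12 .$$

The other features and the prior contribute at most

$$\sum_{i\ne j}\frac1{16(i-j)^2}+\frac1{25}\le\frac{\pi^2}{48}+\frac1{25}<\frac14 .$$

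This proves (27). ∎

## References

[1] H. K. Mousavi and N. Motee, "Estimation with fast landmark selection in robot visual navigation," arXiv:1902.01026, 2019.

[2] L. Carlone and S. Karaman, "Attention and anticipation in fast visual-inertial navigation," *IEEE Transactions on Robotics*, vol. 35, no. 1, 2019.

[3] V. Pandey, A. Amini, G. Liu, U. Topcu, Q. Sun, K. Daniilidis, and N. Motee, "Scalable networked feature selection with randomized algorithm for robot navigation," arXiv:2403.12279, 2024.

[4] R. Vafaee, K. Behzad, M. Siami, L. Carlone, and A. Jadbabaie, "Non-submodular visual attention for robot navigation," arXiv:2510.00942, 2025.

[5] V. Pandey, A. Mollaei, and N. Motee, "Efficient greedy algorithms for feature selection in robot visual localization," arXiv:2511.20894, 2025.

[6] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, no. 6, 2012.

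[7] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," *ACM Transactions on Algorithms*, vol. 12, no. 1, 2015.

[8] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Mathematical Programming*, vol. 186, 2021.

[9] L. C. Lau and H. Zhou, "A spectral approach to network design," arXiv:2003.07810, 2020.

[10] A. Basu, P. K. Kothari, Y. P. Liu, and R. Meka, "Sparsifying sums of positive semidefinite matrices," arXiv:2508.08169, 2025.

[11] T. Kathuria, "A walk from free probability to matrix discrepancy III: Higher rank Kadison–Singer and spectrally thin trees," arXiv:2609.21279, 2026.

[12] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *Proc. STOC*, 2015.

[13] Y. T. Lee and H. Sun, "Constructing linear-sized spectral sparsification in almost-linear time," in *Proc. FOCS*, 2015.

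[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, no. 2, 1995.

[15] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," in *Proc. COLT*, 2019.

[16] K. Varadarajan and X. Xiao, "On the sensitivity of shape fitting problems," in *Proc. FSTTCS*, 2012.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[18] J. Spencer, "Six standard deviations suffice," *Transactions of the American Mathematical Society*, vol. 289, no. 2, 1985.

[19] E. H. Lieb and W. E. Thirring, "Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities," in *Studies in Mathematical Physics*, Princeton University Press, 1976.
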